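\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title[Minimax Risk at Many-Way Ties]{The Minimax Risk of Maxima and Max-Min Parameters at Many-Way Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a parameter is formed from a regular parameter vector by taking maxima and minima, its local asymptotic minimax risk can jump at ties. This paper evaluates that risk over all estimators as the tie becomes large. The loss is squared error, and the Gaussian limit experiment has independent coordinates with unit variance. First, for the maximum of $d$ means, the paper gives an explicit formula for the minimax risk with an additive error tending to zero, and an estimator that attains it. The formula lies below the risk of every additively adjusted plug-in estimator by at least $(1+o(1))\sqrt{(\log d)(\log\log d)/2}$. Second, for every max-min map the risk lies between $(1/2-o(1))\log k$ and $2\log k+1$, where $k$ is the sensitivity of an associated Boolean function. The leading constant is found for all order statistics. Third, for nested maxima and minima without repeated coordinates, the leading term is read off a Young diagram. As a consequence, a constant bias adjustment can asymptotically lose a factor of four, and no more.

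\medskip
\noindent\textsc{Key words.} Nonregular Parameters; Local Asymptotic Minimax Risk; Largest Normal Mean; Order Statistics; Boolean Sensitivity
\end{abstract}

\maketitle

\section{Introduction}

The largest of several treatment effects and the endpoint of an intersection of bounds are parameters of the form $\theta=g(\beta)$, where $\beta\in\R^d$ is regular and $g$ is built from maxima and minima. Where the entries of $\beta$ are distinct, the efficiency theory of H\'ajek (1972) and Le Cam (1972) applies. At a tie, $g$ need not be differentiable, and regular estimators then fail to exist (Hirano and Porter (2012)). The local asymptotic minimax risk is still well defined, as the minimax risk in a Gaussian shift experiment. The difficulty is to evaluate it.

For two independent normal variables with equal variance, Blumenthal and Cohen (1968) showed that the larger observation is minimax for the larger mean. Song (2014a,b) proposed the plug-in estimator with an optimally chosen constant bias adjustment for a general class of maps. Song (2014b) also drew attention to the discontinuity of the risk at points of nondifferentiability. Fang (2014) and Ponomarev (2022) studied optimality within wider classes of adjusted plug-in estimators. Takatsu and Kuchibhotla (2024) gave lower bounds that hold for all estimators. These results do not determine how large the jump in the minimax risk is when many entries are tied, or which estimator is then optimal.

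This paper answers these questions for large ties, under squared error loss and with an identity covariance matrix in the limit experiment. The first result concerns the maximum. Let $R_d$ be the minimax risk for estimating $\max(\beta)$ from $X\sim N(\beta,I_d)$. Then, as $d\to\infty$,
\begin{equation}\label{intro}
R_d=\frac{1+\Phi(s)}{8}\left(\sqrt{b^2+s^2}-s\right)^2+o(1),
\end{equation}
where $b^2=2\log(2d)$ and $s^2=\log(b^2/(32\pi))$. The risk diverges, while the error in (\ref{intro}) is negligible even relative to the variance of one coordinate. The estimator that attains (\ref{intro}) applies a large downward correction when the top observations are crowded together. It withdraws the correction when the winner stands apart.

The second result concerns an arbitrary max-min map. Such a map corresponds to a monotone Boolean function, and the minimax risk is of the order of the logarithm of the sensitivity of this function. For the $j$-th largest of $d$ means the bounds meet. They show that the root of the minimax risk is
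\begin{equation}\label{intro2}
\tfrac12\left\{\sqrt{2\log j}+\sqrt{2\log(d-j+1)}\right\}+O\left(\sqrt{\log\log d}\right).
\end{equation}
The third result gives the leading term for every nested expression in maxima and minima, of any depth, in which no coordinate is repeated.

These results also measure the accuracy of the risk formula in Song (2014a,b), which is stated there as a lower bound for all estimators. It is not such a bound in general. Among max-min maps it exceeds the minimax risk by a factor of at most $4+o(1)$, and this factor is reached in one of Song's own examples. For the maximum it has the correct leading term and an unbounded additive error.

Several ingredients come from earlier work. The leading term $\frac12\log d$ of $R_d$ follows from the classical bound for detecting one nonzero mean (see Ingster and Suslina (2003)), and is not claimed as new. A second order term similar to that in (\ref{intro}) appears in sparse estimation (Johnstone (1994)). The lead of the winner is used for conditional inference by Andrews, Kitagawa, and McCloskey (2024). The sum in (\ref{intro2}) is familiar as the threshold for exact support recovery (Butucea, Ndaoud, Stepanova, and Tsybakov (2018)). The bipartite graphs in the lower bound are of the kind used in complexity theory by Khrapchenko (1971) and Ambainis (2002). The Young diagram is the one that Greene (1976) attaches to a partial order, here a series-parallel one.

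Section 2 introduces the maps and the limit experiment. Section 3 states the three theorems, and Section 4 draws their consequences for the discontinuity of the risk. Section 5 concludes. Proofs are in the Appendix.

As for notation, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The logistic function is $\sigma(v)=1/(1+e^{-v})$. We write $\ell(m)=\sqrt{2\log m}$, and $\mu(m)$ for the expected maximum of $m$ independent standard normal variables. Recall that $\mu(m)\le\ell(m)$ and that $\mu(m)^2=2\log m-O(\log\log m)$ as $m\to\infty$. The entries of $X$ in decreasing order are $X_{(1)}\ge\dots\ge X_{(d)}$. The letter $C$ denotes absolute constants.

\section{Max-Min Transforms of a Regular Parameter}

\subsection{Max-Min Maps}

We consider the following class of maps.\bigskip

\noindent\textbf{Assumption 1:} There is a nonempty family $\mathcal A$ of nonempty subsets of $\{1,\dots,d\}$, none containing another, such that
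\[
g(x)=\max_{A\in\mathcal A}\min_{i\in A}x_i .
\]

Every expression formed from coordinates by maxima and minima can be written in this way. Each such map is translation-scale equivariant in the sense of Song (2014b).

Let $\mathcal D$ be the family of minimal sets that meet every member of $\mathcal A$. Then also $g(x)=\min_{D\in\mathcal D}\max_{i\in D}x_i$ (Edmonds and Fulkerson (1970)). Define
\[
k_+\equiv\max_{D\in\mathcal D}|D|,\qquad k_-\equiv\max_{A\in\mathcal A}|A|,\qquad k\equiv\max\{k_+,k_-\}.
\]
For a set $S$ with indicator vector $\mathbf 1_S$, let $F(S)\equiv g(\mathbf 1_S)\in\{0,1\}$. The number $k$ is the sensitivity of the monotone Boolean function $F$ (Nisan (1991)).\bigskip

\noindent\textbf{Examples 1:} (a) For $g(x)=\max(x)$, we have $(k_+,k_-)=(d,1)$.

\noindent(b) For the $j$-th largest entry, $(k_+,k_-)=(d-j+1,j)$.

\noindent(c) For $g(x)=\max\{\min(\mathbf x_1),\max(\mathbf x_2)\}$, with disjoint subvectors of length $m$, we have $(k_+,k_-)=(m+1,m)$. This is an instance of Example 1(c) of Song (2014b).

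\subsection{The Limit Experiment}

Fix $\beta_0\in\R^d$. For all small $z$, we have $g(\beta_0+z)=g(\beta_0)+\tilde g_0(z)$. Here $\tilde g_0$ is a max-min map of the \textit{tied coordinates}, those with $\beta_{0,i}=g(\beta_0)$. Its Boolean function is $S\mapsto F(S\cup\{i:\beta_{0,i}>g(\beta_0)\})$.

Suppose that $\beta$ is a regular parameter in a locally asymptotically normal model, with efficient asymptotic covariance matrix $\Sigma$. The limit problem at $\beta_0$ is to estimate $\tilde g_0(r)$ from one draw of $N(r,\Sigma)$, $r\in\R^d$. By the \textit{local asymptotic minimax risk} we mean the minimax risk of this problem.

Since $\tilde g_0$ again satisfies Assumption 1, it is enough to study
\[
R(g)\equiv\inf_\delta\sup_{\beta\in\R^d}\E_\beta\left[(\delta(X)-g(\beta))^2\right],\qquad X=\beta+Z,\quad Z\sim N(0,I_d),
\]
where the infimum is over all measurable $\delta$. We have set $\Sigma=I_d$, and return to other matrices in Section 4. By sufficiency and scale equivariance, $R(g)/n$ is also the exact minimax risk based on $n$ draws from $N(\beta,I_d)$.

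The risk formula of Song (2014b, Theorem 1), with the identity as the outer map, is
\[
B^*(g)\equiv\inf_{c\in\R}\sup_{\beta\in\R^d}\E_\beta\left[(g(X)+c-g(\beta))^2\right].
\]
Clearly $R(g)\le B^*(g)$.

\section{Local Asymptotic Minimax Estimation}

\subsection{The Maximum}

Write $R_d$ for $R(g)$ when $g(x)=\max(x)$. Let $b\equiv\sqrt{2\log(2d)}$, take $d$ so large that $b^2>32\pi$, and define
\[
s\equiv\sqrt{\log\frac{b^2}{32\pi}},\qquad t\equiv\sqrt{b^2+s^2}-s,\qquad V_d\equiv\frac{t^2}{8}\,(1+\Phi(s)).
\]

To construct the estimator, let
\[
K\equiv\lceil(\log b)^2\rceil,\qquad \eta\equiv\frac1b\log\frac{Kb^2}{2},\qquad \omega(u)\equiv\sigma(b(u-\eta)).
\]
Let $\Gamma$ be the maximum of $K$ independent standard exponential variables, and put
\[
\kappa\equiv\frac{1+b^2\,\E[\omega(\Gamma/b)]}{2},\qquad a\equiv\frac{t\,\bar\Phi(s)}{8}+\frac{\kappa}{t},\qquad c^*\equiv\frac t2+s-\eta+a .
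\]
With $G\equiv X_{(1)}-X_{(K+1)}$ denoting the lead of the winner, define
\begin{equation}\label{est}
\delta^*(X)\equiv\omega(G)\,X_{(1)}+(1-\omega(G))\left(X_{(K)}-c^*\right).
\end{equation}

\noindent\textbf{Theorem 1:} \textit{As $d\to\infty$,}
\[
R_d=V_d+o(1)\quad\text{\textit{and}}\quad\sup_{\beta\in\R^d}\E_\beta\left[(\delta^*(X)-\max(\beta))^2\right]=V_d+o(1).
\]
\textit{In particular,}
\[
R_d=\frac12\log d-(1+o(1))\sqrt{\tfrac12(\log d)(\log\log d)}.
\]
\textit{In contrast, let $W$ be any random vector with a fixed distribution that is independent of $X$. Then the estimator $\max(X+W)$ has maximal risk at least $\mu(d)^2/4=\frac12\log d-O(\log\log d)$.}\bigskip

The last statement covers constant adjustments, coordinatewise adjustments, and their randomized versions.

The gain of $\delta^*$ can be understood as follows. The hardest task is to tell a complete tie from a configuration in which one mean is raised by nearly $b$. In the second configuration the raised coordinate occasionally shows itself by winning with an unusual lead. This event has probability of order $1/(bs)$. On it, an estimator that drops its correction saves a loss of order $b^2$. To keep the event this rare, the raised mean must stay about $s$ below $b$.

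\subsection{General Max-Min Maps}

Call $(S,i)$ a \textit{pivotal pair} if $F(S)=0$ and $F(S\cup\{i\})=1$. Its \textit{lower end} is $S$ and its \textit{upper end} is $S\cup\{i\}$.

We say that $g$ \textit{realizes} $(m_+,m_-)$ if there is a nonempty set of pivotal pairs in which every lower end that occurs does so exactly $m_+$ times, and every upper end that occurs does so exactly $m_-$ times. If $(S,i)$ is pivotal, then $i$ belongs to every $D\in\mathcal D$ disjoint from $S$, and to every $A\in\mathcal A$ contained in $S\cup\{i\}$. Hence $m_+\le k_+$ and $m_-\le k_-$.\bigskip

\noindent\textbf{Theorem 2:} \textit{Suppose that Assumption 1 holds.}

\noindent(i) \textit{With $H\equiv\mu(k_+)+\mu(k_-)$, we have $H^2/4\le B^*(g)\le H^2/4+1$.}

\noindent(ii) \textit{If $k\ge3$ and $g$ realizes $(m_+,m_-)$, then}
\[
\sqrt{R(g)}\ \ge\ \frac{\ell(m_+)+\ell(m_-)}{2}-\frac{C\log\log k}{\sqrt{\log\min\{m_+,m_-\}+\log\log k}} .
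\]

Every $g$ realizes $(k_+,1)$: take the pivotal pairs whose lower end is the complement of a fixed largest member of $\mathcal D$. Likewise, every $g$ realizes $(1,k_-)$. The $j$-th largest entry realizes $(d-j+1,j)$ through the set of all its pivotal pairs. This gives the following.\bigskip

\noindent\textbf{Corollary 1:} (i) \textit{As $k\to\infty$, uniformly over $d$ and over maps satisfying Assumption 1,}
\[
\left(\tfrac12-o(1)\right)\log k\le R(g)\le B^*(g)\le2\log k+1 .
\]

\noindent(ii) \textit{For the $j$-th largest of $d$ entries, $\sqrt{R(g)}$ is given by (\ref{intro2}), uniformly in $j$ as $d\to\infty$. The remainder in (\ref{intro2}) is $o(1)$ if}
\[
\log\min\{j,d-j+1\}/(\log\log d)^2\to\infty .
\]

Thus the median has root minimax risk $\sqrt{2\log d}+o(1)$. Its risk is asymptotically four times that of the maximum.

\subsection{Maps without Repeated Coordinates}

When $g$ does not realize $(k_+,k_-)$, the bounds of Theorem 2 need not meet. The gap in the leading term can be closed for the following class.\bigskip

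\noindent\textbf{Assumption 2:} The map $g$ is given by a nested expression in maxima and minima in which each of $x_1,\dots,x_d$ appears exactly once.\bigskip

A \textit{Young diagram} is a finite set of boxes $(i,j)\in\{1,2,\dots\}^2$ that is closed under decreasing either coordinate. Write the expression with binary operations, and attach a diagram $\mathcal Y(g)$ to it recursively.
\begin{itemize}
\item A single coordinate has the diagram $\{(1,1)\}$.
\item For $\max\{g',g''\}$ and each $j$, the number of boxes with second coordinate $j$ is the sum of these numbers in $\mathcal Y(g')$ and $\mathcal Y(g'')$.
\item For $\min\{g',g''\}$ and each $i$, the number of boxes with first coordinate $i$ is the corresponding sum.
\end{itemize}
The diagram has $d$ boxes. Define
\[
h(g)\equiv\max_{(i,j)\in\mathcal Y(g)}\left\{\sqrt{2\log i}+\sqrt{2\log j}\right\}.
\]

\noindent\textbf{Theorem 3:} \textit{Suppose that Assumption 2 holds and $d\ge3$. Then}
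\[
\left|\sqrt{R(g)}-\frac{h(g)}2\right|\le C\sqrt{\log\log d}.
\]
\textit{Moreover, there is a nonrandom $v\in\R^d$ such that the root of the maximal risk of $g(X+v)$ is at most $h(g)/2+C\sqrt{\log\log d}$.}\bigskip

\noindent\textbf{Examples 2:} (a) Let $g$ be the maximum of the minima of disjoint blocks of sizes $d_1\ge d_2\ge\cdots$. Then $\mathcal Y(g)=\{(i,j):j\le d_i\}$ and $h(g)=\max_i\{\ell(i)+\ell(d_i)\}$.

\noindent(b) In Example 1(c) the diagram is a hook, and $h(g)=\ell(m+1)$. Hence $R(g)\sim\frac12\log m$, whereas $B^*(g)\sim2\log m$ by Theorem 2(i). The factor four allowed by Corollary 1(i) is therefore attained.\bigskip

Every box satisfies $ij\le d$. Summing over $j$ shows that some box satisfies $ij\ge d/(1+\log d)$. Hence, whatever the shape and depth of the expression, Assumption 2 implies
\[
\left(\tfrac12-o(1)\right)\log d\le R(g)\le(1+o(1))\log d .
\]

\section{The Size of the Discontinuity}

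\subsection{Jumps at Ties}

Vectors with distinct entries are dense in $\R^d$. At each of them the local asymptotic minimax risk equals one. At $\beta_0$ it equals $R(\tilde g_0)$, so Section 3 evaluates the jump when the tie is large.

The order of the jump does not depend on independence. Let the eigenvalues of $\Sigma$ lie in $[\lambda_-,\lambda_+]$. Adding independent noise cannot reduce the minimax risk. By scale equivariance, the risk under $\Sigma$ therefore lies between $\lambda_-R(\tilde g_0)$ and $\lambda_+R(\tilde g_0)$.

The sharp results extend to $\Sigma=\lambda I_d+\lambda'\mathbf 1\mathbf 1'$ with $\lambda>0$ and $\lambda'\ge0$. This matrix arises when equally precise treatment arms are compared with a common control. By the Hunt--Stein theorem one may restrict attention to translation equivariant estimators, and a common shock adds exactly $\lambda'$ to their risk. Hence the minimax risk is $\lambda R(\tilde g_0)+\lambda'$.

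\subsection{Discussion}

A constant adjustment splits the difference between the largest upward bias $\mu(k_+)$ and the largest downward bias $\mu(k_-)$ of the plug-in estimator. This is efficient to first order when both extremes arise at configurations that the data cannot tell apart, as happens for order statistics. In Example 1(c), the upward bias comes from one block and the downward bias from the other. The two can then be corrected separately.

The comparison is not confined to the limit experiment. With $n$ draws from $N(\beta,I_d)$ and sample mean $\bar Y$, the estimator $\delta(\sqrt n\,\bar Y)/\sqrt n$ has the same normalized maximal risk as $\delta$, for every $n$. Taking $\beta_0=0$ in Theorem 1 or Example 2(b) shows that $B^*(\tilde g_0)$ is not a lower bound for all estimator sequences.

Finally, Theorem 1 is a limit statement in which convergence is very slow. The quantity $V_d$ should not be used as a numerical approximation for moderate $d$.

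\section{Conclusion}

Under squared error loss and an identity covariance matrix, this paper determines the minimax risk for the largest of many means up to a vanishing additive error. It finds the leading term for order statistics and for nested maxima and minima without repeated coordinates. For all other max-min maps it determines the risk asymptotically within a factor of four. The exact constant for those maps, and sharp results under general covariance matrices, are left open.

\section{Appendix: Mathematical Proofs}

We use the hazard bounds
\begin{equation}\label{haz}
u\le\phi(u)/\bar\Phi(u)\le\max\{u,0\}+1 .
\end{equation}
They imply that $\bar\Phi(u+v)\le\bar\Phi(u)e^{-uv-v^2/2}$ for $u,v\ge0$.

Until the end of the proof of Theorem 1, $d$ is large and all remainders are uniform in $\beta$. Write $p\equiv\bar\Phi(s)$. The definitions give
\[
\phi(s)=\frac4b,\qquad p=O\left(\frac1{bs}\right),\qquad t=b+O(s),\qquad \log(2d)=\frac{t^2}2+ts,
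\]
as well as $V_d=t^2/4-t^2p/8$ and $Ke^{-b\eta}=2b^{-2}$.\bigskip

\noindent\textbf{Lemma A1:} \textit{Let $Z_1\sim N(0,1)$. Uniformly over $|z-s|\le b^{-1/4}$ and $r\in[b/2,b]$,}
\[
\E[\sigma(r(Z_1-z))]=\bar\Phi(z)+o(b^{-2}),\qquad \E[\sigma'(b(Z_1-z))]=(4+o(1))b^{-2}.
\]

\noindent\textbf{Proof:} Let $\Lambda$ have distribution function $\sigma$. The two expectations equal $\E[\bar\Phi(z+\Lambda/r)]$ and $b^{-1}\E[\phi(z+\Lambda/b)]$. We have $\phi(z)=(4+o(1))/b$ and
\[
|\phi'(z+u)|\le(|z|+|u|)\phi(z)e^{|zu|}.
\]
The variable $\Lambda$ has mean zero and exponential tails. Taylor's formula therefore gives the claims, with expansion errors $O(sb^{-3})$. $\blacksquare$\bigskip

For $j=1,2$ and $r>0$, let $w_j(r)\equiv\E[\omega(\Gamma/r)^j]$. Thus $\kappa=(1+b^2w_1(b))/2$.\bigskip

\noindent\textbf{Lemma A2:} (i) \textit{$w_1(b)=O(b^{-2}\log b)$ and $w_2(b)\le2b^{-2}$.}

\noindent(ii) \textit{$|w_j'(r)|\le b^{-5/2}$ for $r\in[0.9b,b+3]$ and $j=1,2$.}

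\noindent(iii) \textit{$w_1(b/4)\to0$.}\bigskip

\noindent\textbf{Proof:} (i) The density of $\Gamma$ is at most $Ke^{-u}$, so that
\[
w_j(b)\le2b^{-2}\int_{-b\eta}^\infty e^{-v}\sigma(v)^j\,dv .
\]
For $j=1$ the integral is $\log(1+e^{b\eta})=O(\log b)$. For $j=2$ the integrand is $\sigma'(v)$, so the integral is at most one.

(ii) Use $\sigma'(v)\le e^{0.8v}$ and $0.8b/r\le8/9$ to get
\[
|w_j'(r)|\le\frac{2b}{r^2}\,e^{-0.8b\eta}\,\E\left[\Gamma e^{8\Gamma/9}\right]\le CKb^{-2.6}.
\]

(iii) We have $w_1(b/4)\le P\{\Gamma>b\eta/8\}+\sigma(-b\eta/2)\le(K+1)e^{-b\eta/8}\to0$. $\blacksquare$\bigskip

It follows that $\kappa=O(\log b)$, $a=O(1/s)$, and $c^*=b/2+O(s)$. Since $ta=t^2p/8+\kappa$, and since $a^2$ and $atp$ tend to zero,
\begin{equation}\label{bal}
(t/2-a)^2=V_d-\kappa+o(1),\qquad (t/2+a)^2(1-p)=V_d+\kappa+o(1).
\end{equation}
For $z<c^*+\eta$, define $f(z)\equiv(c^*+\eta-z)^2\Phi(z)$.\bigskip

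\noindent\textbf{Lemma A3:} \textit{If $|z-s|\le b^{-1/4}$, then $f(z)\le V_d+\kappa+o(1)$. If $|z-s|\ge b^{-1/4}/2$, then $f(z)\le V_d-\sqrt b$.}\bigskip

\noindent\textbf{Proof:} By (\ref{bal}), $f(s)=V_d+\kappa+o(1)$. The function $\log f$ is concave, and
\[
(\log f)'(s)=\frac{\phi(s)}{\Phi(s)}-\frac{2}{t/2+a}=O(sb^{-2}).
\]
For $|z-s|\le b^{-1/4}$ we have $(\log f)''(z)\le-z\phi(z)\le-s/b$. On this interval, therefore,
\[
\log f(z)-\log f(s)\le O(sb^{-9/4})-\frac{s(z-s)^2}{2b}.
\]
Since $f(s)\sim b^2/4$, the first claim follows. At $|z-s|=b^{-1/4}/2$, the value of $f$ is below $f(s)$ by at least a constant times $s\sqrt b$, and $s\to\infty$. By concavity of $\log f$, the same holds farther from $s$. $\blacksquare$\bigskip

\noindent\textbf{Proof of Theorem 1:} \textit{Lower bound.} Put prior mass $1/2$ on $\beta=0$ and mass $1/(2d)$ on each $t\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Let $\xi_i\equiv d^{-1}\exp(tX_i-t^2/2)$ and $L\equiv\sum_i\xi_i$. The Bayes risk is $(t^2/2)\E_0[L/(1+L)]$.

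A change of measure and Lemma A1 give
\[
\tilde p\equiv d\,\E_0\left[\frac{\xi_1^2}{2+\xi_1}\right]=\E[\sigma(t(Z_1-s))]=p+o(b^{-2}).
\]
For $y\ge0$, let $\psi(y)\equiv d\,\E_0[e^{-y\xi_1}-1+y\xi_1]$. We have $d\,\E_0[\xi_1]=1$, and $0\le e^{-u}-1+u\le\min\{u,u^2/2\}$ for $u\ge0$. Hence
\[
0\le\psi(y)\le y\quad\text{and}\quad\psi(y)\le2(y+y^2)\tilde p .
\]
Direct integration gives $\int_0^\infty e^{-2y}\psi(y)\,dy=\tilde p/4$. By independence,
\begin{align*}
\E_0\left[\frac1{1+L}\right]&=\int_0^\infty e^{-y}\left(\E_0[e^{-y\xi_1}]\right)^d dy\le\int_0^\infty e^{-2y+\psi(y)}\,dy\\
&\le\int_0^\infty e^{-2y}\left(1+\psi(y)+\tfrac12\psi(y)^2e^{y}\right)dy\le\frac12+\frac{\tilde p}4+C\tilde p^2 .
\end{align*}
Since $t^2\tilde p^2=O(s^{-2})$, the Bayes risk is at least $V_d-o(1)$.\medskip

\textit{Upper bound.} The estimator is symmetric and translation equivariant. We may therefore assume that $\beta_1=0\ge\beta_i$ for all $i$, so that the risk is $\E[\delta^{*2}]$. Write $M\equiv X_{(1)}$ and $\varepsilon\equiv2b^{-1}\log b$. From (\ref{est}),
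\[
0\le M-\delta^*\le(c^*+G)\min\{1,e^{-b(G-\eta)}\}.
\]
Hence
\begin{equation}\label{near}
|\delta^*-M|\le b\ \text{ always},\qquad|\delta^*-M|\le1\ \text{ if }G\ge\eta+\varepsilon .
\end{equation}
As $Z_1\le M\le\max(Z)$, we get $\E[\delta^{*4}]=O(b^4)$. An event of probability $O(b^{-5})$ thus contributes $o(1)$ to the risk, and we call it \textit{negligible}. One such event is $\{\max(Z)>b+1\}$.

We also use a standard property of independent continuous variables. Condition on the value $y$ of the $(j+1)$-th largest and on the set $I$ of indices of the $j$ largest. Then the \textit{excesses} $X_i-y$, $i\in I$, are independent, and each has the law of $X_i-y$ given $X_i>y$.

Let $\lambda(y)\equiv\sum_i\bar\Phi(y-\beta_i)$. We distinguish two cases.\medskip

\textit{Case 1: $\lambda(b/4)>b$.} Let $Y\equiv X_{(K+1)}$. By Chernoff's bound for the number of observations above $b/4$, the event $\{Y\le b/4\}$ is negligible. So is $\{Y>b+1\}$.

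Condition on $Y=y\in(b/4,b+1]$ and on the indices of the $K$ largest observations. Since $\beta_i\le0$, (\ref{haz}) shows that each excess is stochastically smaller than an exponential variable with rate $r\equiv\min\{y,b\}$. The largest excess is $G$. Denoting the smallest by $G_0$, we have
\begin{equation}\label{over}
0\le\delta^*-(y-c^*)\le G_0+\omega(G)(c^*+G).
\end{equation}
The right side increases in each excess. In bounding its moments we may thus take the excesses to be exponential with rate $r$. Then $G_0$ has $L_2$ norm $O(1/(Kb))$, and the contribution of $\{G>1\}$ is exponentially small in $b$.

If $y\le0.9b$, the right side of (\ref{over}) has $L_2$ norm $o(b)$ by Lemma A2(iii). Also $|y-c^*|\le(0.4+o(1))b$. The conditional risk is therefore below $V_d$.

If $y>0.9b$, then $y-c^*>0$. By (\ref{over}), the conditional risk is at most
\[
(y-c^*)^2+2(y-c^*)(c^*+1)w_1(r)+(c^*+1)^2w_2(r)+o(1).
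\]
Note that $(y-c^*)(c^*+1)\le(b+2)^2/4$. By Lemma A2(i) and (ii), the last display is at most
\begin{equation}\label{over2}
(y-c^*)^2+Cb^{-1/2}(b-r)+\kappa+o(1).
\end{equation}
The sum of the first two terms increases in $y$. Let $y_0\equiv t+s-\eta$, so that $y_0=b+o(1)$ and $y_0-c^*=t/2-a$. By (\ref{bal}), the bound (\ref{over2}) is at most
\[
V_d+2b\max\{y-y_0,0\}+o(1).
\]

It remains to show that $\E[\max\{Y-y_0,0\}]=o(1/b)$. Since $d\,\phi(t+s)=\phi(s)/2=2/b$, we have $d\,\phi(y_0)\sim Kb$, and hence $d\,\bar\Phi(y_0)\sim K$. For $v>0$, the number of observations above $y_0+v/y_0$ therefore has mean and variance at most $(1+o(1))Ke^{-v}$. By Markov's inequality, $P\{Y>y_0+v/y_0\}\le2e^{-v}$. By Chebyshev's inequality, this probability tends to zero for each fixed $v>0$, uniformly in $\beta$. Dominated convergence completes Case 1.\medskip

\textit{Case 2: $\lambda(b/4)\le b$.} Then $\lambda(b/3)\le be^{-b^2/48}$, so $\{M>b/3\}$ is negligible. Let $M'$ and $m$ be the largest and the $K$-th largest of $X_2,\dots,X_d$, and put $z\equiv m+\eta$. These variables are independent of $X_1=Z_1$. Since $X_{(K+1)}\le m\le X_{(K)}$,
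\begin{equation}\label{lead}
G\ge\max\{Z_1-m,\ M'-m\}\quad\text{and}\quad m-c^*\le\delta^*\le M .
\end{equation}
We split the analysis according to the value of $m$.\medskip

(a) Suppose that $|z-s|>b^{-1/4}$. Condition on $X_2,\dots,X_d$, with $M'\le b/3$.

If $M'-m\ge1$, then $|\delta^*-M|\le1$ by (\ref{near}). The conditional risk is at most $(b/3+2)^2<V_d$.

Now let $M'-m<1$. If $Z_1\ge z+\varepsilon$, then $M\in[Z_1,Z_1+1]$, and (\ref{near}) gives $|\delta^*|\le|Z_1|+2$. Otherwise $m-c^*\le\delta^*\le m+1$. The conditional risk is therefore at most
\[
9+\Phi(z+\varepsilon)\max\left\{(c^*-m)^2,(b/3+1)^2\right\}.
\]
Since $c^*-m\ge b/7$, Lemma A3 yields
\[
\Phi(z+\varepsilon)(c^*-m)^2=f(z+\varepsilon)(1+O(\varepsilon/b))\le V_d-\sqrt b+O(\log b).
\]
So the conditional risk is again below $V_d$.\medskip

(b) Suppose that $|z-s|\le b^{-1/4}$, so that $0<m<\log b$. Condition on $m$ and on the set $I$ of indices of the $K-1$ largest of $X_2,\dots,X_d$. Expectations in this part are conditional. Outside a negligible event, $m-\beta_i\le b+1$ for all $i\in I$, and we assume this.

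By (\ref{haz}), each excess is stochastically larger than the minimum of one and an exponential variable with rate $b+3$. Among $K$ independent exponential variables, the largest is one of the first $K-1$ with probability $1-1/K$, independently of its value. Hence Lemma A2 gives
\begin{align*}
1-\E\left[(1-\omega(M'-m))^2\right]&\ge(1-K^{-1})\{2w_1(b+3)-w_2(b+3)\}-Ke^{-b}\\
&\ge2w_1(b)-2b^{-2}-o(b^{-2}).
\end{align*}
Since $(1-\sigma)^2=1-\sigma-\sigma'$, Lemma A1 gives
\[
\E\left[(1-\omega(Z_1-m))^2\right]=\Phi(z)-4b^{-2}+o(b^{-2}).
\]
We also have $\bar\Phi(m)=O(1/b)$ and
\[
\E\left[\omega(Z_1-m)1\{Z_1\le m\}\right]\le e^{-b\eta}/b=o(b^{-2}).
\]
Use the bound $G\ge M'-m$ on $\{Z_1\le m\}$, and the bound $G\ge Z_1-m$ on its complement. By independence of $Z_1$ and $M'$, we obtain
\begin{equation}\label{Q}
\E\left[(1-\omega(G))^2\right]\le\Phi(z)-2b^{-2}-2w_1(b)+o(b^{-2})=\Phi(z)-\frac{4\kappa+o(1)}{b^2}.
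\end{equation}

Let $J\equiv2\log b$. As $m-\beta_i\ge0$, the conditional probability that $M>J$ is at most $K\exp(-(\log b)^2/2)$. This event is negligible. On its complement, $0<m\le X_{(K)}\le M\le J<c^*$. Hence
\[
-(1-\omega(G))(c^*-m)\le\delta^*\le\omega(G)J .
\]
Because $\omega^2\le1-(1-\omega)^2$, it follows that
\[
\delta^{*2}\le J^2+\left\{(c^*-m)^2-J^2\right\}(1-\omega(G))^2 .
\]
The right side of (\ref{Q}) is $1-O(1/b)$, and $(c^*-m)^2=(b^2/4)(1+O(s/b))$. So the conditional expectation of the last bound is at most $f(z)-\kappa+o(1)$. By Lemma A3, this is at most $V_d+o(1)$.

This completes the upper bound. The stated expansion follows from $V_d=b^2/4-(1+o(1))bs/2$.\medskip

\textit{Plug-in estimators.} Suppose that $\max(X+W)$ has finite maximal risk $\rho^2$. Take $\beta=u\mathbf e_i$ and let $u\to\infty$. Fatou's lemma gives $\E[(Z_i+W_i)^2]\le\rho^2$, so that $\E[W_i]\ge-\rho$ for each $i$. At $\beta=0$, evaluate $Z+W$ at the index maximizing $Z$. This gives
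\[
\rho\ge\E[\max(Z+W)]\ge\mu(d)-\rho,
\]
and hence $\rho\ge\mu(d)/2$. $\blacksquare$\bigskip

The two representations of $g$ show that, for each $\beta$, there are $A\in\mathcal A$ and $D\in\mathcal D$ such that
\begin{equation}\label{cert}
\min_{i\in A}z_i\le g(\beta+z)-g(\beta)\le\max_{i\in D}z_i\quad\text{for all }z\in\R^d .
\end{equation}

\noindent\textbf{Proof of Theorem 2:} (i) By (\ref{cert}), the bias of $g(X)$ lies in $[-\mu(k_-),\mu(k_+)]$. To approach the upper endpoint, set $\beta$ to zero on a largest $D\in\mathcal D$ and let its other entries tend to $\infty$. The lower endpoint is approached by the dual choice. The map $g$ is 1-Lipschitz, so the variance of $g(X)$ is at most one by the Gaussian Poincar\'e inequality. Both bounds follow.

(ii) By enlarging $C$, we may assume that $k$ is large. Let $\gamma\equiv\log k$.

Suppose first that $\min\{m_+,m_-\}<2\gamma^4$. Replacing $g(x)$ by $-g(-x)$ if necessary, assume that $k=k_+$, and take $D\in\mathcal D$ with $|D|=k$. On the coordinates in $D$, use the prior from the proof of Theorem 1 in dimension $k$. Fix all other coordinates at the corresponding $t$. By minimality of $D$, we have $g(\beta)=\max_{i\in D}\beta_i$ on the support of this prior. Hence $R(g)\ge V_k-o(1)$, and
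\[
\sqrt{R(g)}\ge\frac{\ell(k)}2-C\sqrt{\log\gamma}.
\]
Since $\ell(m_+)+\ell(m_-)\le\ell(k)+C\sqrt{\log\gamma}$, the claim follows in this case.

Now let $\min\{m_+,m_-\}\ge2\gamma^4$. Define
\[
a_\pm\equiv\ell(m_\pm/\gamma^4),\qquad h\equiv a_++a_--\gamma^{-1}.
\]
Draw $(S,i)$ uniformly from a set of pivotal pairs realizing $(m_+,m_-)$, and let $T\equiv S\cup\{i\}$. Let $P_0$ be the resulting mixture of the laws $N(h\mathbf 1_S,I_d)$, and $P_1$ the mixture of the laws $N(h\mathbf 1_T,I_d)$. The parameter equals $0$ under $P_0$ and $h$ under $P_1$.

We compare both mixtures with a third one, $Q$. Under $Q$, given $(S,i)$, the coordinate $X_i$ is uniform on $[a_+-\gamma^{-1},a_+]$. The other coordinates are independent of it and distributed as under $N(h\mathbf 1_S,I_d)$.

Given $S$, the index $i$ is uniform on $m_+$ coordinates. The likelihood ratio of $Q(\cdot\mid S)$ to $N(h\mathbf 1_S,I_d)$ is thus an average of $m_+$ independent variables with mean one. Its variance is at most
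\[
\frac{\gamma}{m_+\phi(a_+)}=\sqrt{2\pi}\,\gamma^{-3}.
\]
Averaging over $S$, the total variation distance between $Q$ and $P_0$ is at most $\gamma^{-3/2}$.

Given $T$, the index $i$ is uniform on $m_-$ coordinates, and $h-X_i$ is uniform on $[a_--\gamma^{-1},a_-]$. The same argument bounds the distance between $Q$ and $P_1$ by $\gamma^{-3/2}$.

Since $\delta^2+(\delta-h)^2\ge h^2/2$ for every $\delta$, we conclude that
\[
R(g)\ge\frac{h^2}4\left(1-2\gamma^{-3/2}\right).
\]
As $h=O(\sqrt\gamma)$, this gives $\sqrt{R(g)}\ge(a_++a_-)/2-O(1/\gamma)$. Finally, $\ell(m_\pm)-a_\pm\le8(\log\gamma)/\ell(m_\pm)$, which yields the claim. $\blacksquare$\bigskip

\noindent\textbf{Lemma A4:} \textit{Suppose that Assumption 2 holds.}

\noindent(i) \textit{The boxes $(k_+,1)$ and $(1,k_-)$ belong to $\mathcal Y(g)$.}

\noindent(ii) \textit{The map $g$ realizes every $(i,j)\in\mathcal Y(g)$.}

\noindent(iii) \textit{Let $i,j\ge0$ be integers with $(i+1,j+1)\notin\mathcal Y(g)$. Then there is a set $U$ of coordinates such that $|D\cap U|\le i$ for all $D\in\mathcal D$ and $|A\setminus U|\le j$ for all $A\in\mathcal A$.}\bigskip

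\noindent\textbf{Proof:} We argue by induction on the expression. The claims are immediate for a single coordinate. Passing from $g(x)$ to $-g(-x)$ exchanges maxima with minima, exchanges $\mathcal A$ with $\mathcal D$, and transposes the diagram. It thus suffices to treat $g=\max\{g',g''\}$.

In this case $\mathcal A=\mathcal A'\cup\mathcal A''$, and $\mathcal D$ consists of the unions $D'\cup D''$. Let $n'(j)$ and $n''(j)$ count the boxes with second coordinate $j$ in the two diagrams.

(i) This follows from $k_+=k_+'+k_+''$ and $k_-=\max\{k_-',k_-''\}$.

(ii) Write $i=i'+i''$ with $0\le i'\le n'(j)$ and $0\le i''\le n''(j)$. If $i''=0$, a set of pairs realizing $(i,j)$ for $g'$ also does so for $g$. The case $i'=0$ is the same.

Otherwise, let $E'$ and $E''$ realize $(i',j)$ and $(i'',j)$. Take all pairs $(S'\cup S'',e)$ such that $S'$ is a lower end in $E'$, $S''$ is a lower end in $E''$, and either $(S',e)\in E'$ or $(S'',e)\in E''$. These pairs are pivotal for $g$, and each lower end occurs $i'+i''$ times. At an upper end exactly one of $g'$ and $g''$ equals one, so each upper end occurs $j$ times.

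(iii) We have $n'(j+1)+n''(j+1)\le i$. Apply the induction hypothesis to $g'$ with $(n'(j+1),j)$ and to $g''$ with $(n''(j+1),j)$. The union of the two resulting sets has the required properties. $\blacksquare$\bigskip

\noindent\textbf{Proof of Theorem 3:} If $k\ge3$, the lower bound follows from Lemma A4(ii) and Theorem 2(ii), since $k\le d$. If $k\le2$, then $h(g)\le2\ell(2)$, and the lower bound holds by the choice of $C$.

For the upper bound, let $N\equiv\lceil h(g)\rceil$. For each $u=0,\dots,N-1$, the box
\[
\left(\lfloor e^{u^2/2}\rfloor+1,\ \lfloor e^{(N-u)^2/2}\rfloor+1\right)
\]
lies outside $\mathcal Y(g)$, by the definition of $h(g)$. Lemma A4(iii) gives a set $U_u$ such that
\begin{equation}\label{U}
|D\cap U_u|\le e^{u^2/2},\qquad|A\setminus U_u|\le e^{(N-u)^2/2}
\end{equation}
for all $D\in\mathcal D$ and $A\in\mathcal A$. Let $U_{-1}$ be empty, and let $U_N$ contain all coordinates. By Lemma A4(i), (\ref{U}) also holds for $u=-1$ and $u=N$.

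For each coordinate $e$, let $u_e$ be the smallest $u$ with $e\in U_u$. If $u_e=u$, then $e\in U_u\setminus U_{u-1}$. Hence each $D$ contains at most $e^{u^2/2}$ such coordinates, and each $A$ contains at most $e^{(N+1-u)^2/2}$. For $y\ge0$, the union bound gives
\begin{align*}
P\Big\{\max_{e\in D}(Z_e-u_e)>y\Big\}&\le(N+1)e^{-y^2/2},\\
P\Big\{\min_{e\in A}(Z_e-u_e)<-(N+1)-y\Big\}&\le(N+1)e^{-y^2/2}.
\end{align*}
Set $v_e\equiv(N+1)/2-u_e$. By (\ref{cert}), for every $\beta$,
\[
P_\beta\left\{|g(X+v)-g(\beta)|>\frac{N+1}2+y\right\}\le2(N+1)e^{-y^2/2}.
\]
Integrating this bound, the root of the risk of $g(X+v)$ is at most
\[
\frac{N+1}2+\sqrt{2\log(2N+2)+2}.
\]
Every box has $ij\le d$, so $h(g)\le2\sqrt{\log d}$. The last display is therefore at most $h(g)/2+C\sqrt{\log\log d}$. $\blacksquare$

\end{document}
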